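# Generalized Affine Functions along a Cone of Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study functions on a finite dimensional space which are monotone along the lines whose direction belongs to a given cone $\Lambda$. We assume that $\Lambda$ is generated by a $C^1$ map on a manifold which sends no nonempty open set into a hyperplane. This covers every spanning wave cone of a constant rank operator in two or more variables. We prove that all lower semicontinuous functions of this kind are nondecreasing functions of polynomials affine along $\Lambda$ if, and only if, every linear map onto the plane sends $\Lambda$ to a dense set. Under these conditions we also determine the functions which are colinfine along $\Lambda$ and lower semicontinuous, together with their generalized differentials.

**Key words:** colinfine function, generalized differential, monotone set, pseudoaffine function, quasiaffine function, wave cone.

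**Mathematics Subject Classification:** 26B25, 49J45, 52A30, 90C26

## 1 Introduction

A function is quasiaffine when it is monotone on every line. Such functions are rigid: on a finite dimensional space, a lower semicontinuous quasiaffine function is a nondecreasing function of one linear form [9]. Linh and Penot [8, Theorem 3.1, Proposition 3.9] describe in the same way the colinfine functions, a nonsmooth version of the pseudoaffine functions of [5], [7]. A related description of pseudoaffine maps is given in [2]. These results use all the directions of the space.

In the calculus of variations and in compensated compactness, only the directions of a cone $\Lambda$ are available. The functions which are affine along $\Lambda$ are then polynomials, often nonlinear, such as the determinant for the cone of rank one matrices (see [6], [11], [12]). Quasiconvexity along a cone appears in the study of supremal functionals [1]. The closest work on the corresponding notion of generalized affinity concerns horizontal lines in Carnot groups. Cheeger and Kleiner [4] show that the nontrivial monotone sets of the Heisenberg group are half-spaces. Morbidelli and Rigot [10] show that, in step two and rank three, measurable precisely monotone sets are sublevel sets of horizontally affine functions, up to their boundaries.

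Our aim is to find the cones for which the rigidity of quasiaffine functions persists. Within a large class of cones, defined by hypothesis (H) below, we obtain an exact answer (Theorem 4.1). Every lower semicontinuous function which is monotone along $\Lambda$ has the form $g\circ P$, with $g$ nondecreasing and $P$ affine along $\Lambda$, unless two independent linear forms have a nonnegative product on $\Lambda$. In the latter case the conclusion fails even for analytic functions. The cone may be very thin: in $\mathbb R^4$, one closed curve of directions can suffice. As far as we know, no criterion of this kind has been published. We do not know whether (H) can be dropped.

The proof uses no differentiability of the function. Translating a sublevel set to infinity along $\lambda\in\Lambda$ lowers the dimension and yields, by induction, a polynomial $Q_\lambda$. We then show that positive multiples of these polynomials are the directional derivatives of a single polynomial. For this we study the lines contained in the boundary of the set, an idea which comes from [4].

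## 2 Notation and definitions

In what follows, $X$ is a Euclidean space of dimension $n\ge1$ and $X^*$ is its dual. A *cone* is a set $\Lambda\subset X$ such that $\mathbb R\Lambda\subset\Lambda$, and we always assume that $\Lambda$ spans $X$. For $\lambda\neq 0$, a *$\lambda$-line* is a line $x+\mathbb R\lambda$, oriented by $\lambda$. It is a *$\Lambda$-line* if $\lambda\in\Lambda$. We write $dP$ for the derivative of $P$ and $D_\lambda P$ for its derivative in the direction $\lambda$. As in [8], a generalized differential of $f$ is any multimap $\partial f:X\rightrightarrows X^*$ with nonempty values.

**Definition 2.1** A function $f:X\to\mathbb R$ is said to be

(a) *$\Lambda$-quasiaffine* (resp. *$\Lambda$-affine*) if it is monotone (resp. affine) on every $\Lambda$-line;

(b) *$\partial f$-colinfine along $\Lambda$* if for all $x\in X$, $x^*\in\partial f(x)$, $\lambda\in\Lambda$ there is $\kappa>0$ such that
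$$f(x+\lambda)-f(x)=\kappa\, x^*(\lambda);$$

(c) *$\Lambda$-pseudoaffine* if it is differentiable and (b) holds with $\partial f=\{df\}$.

In case (b), comparing two points of a $\lambda$-line shows that $x^*(\lambda)$ has the same sign at both. Hence $f$ is strictly monotone or constant on each $\Lambda$-line (compare [8, Proposition 3.8]).

We consider the following conditions.

**(H)** $\Lambda=\mathbb R\gamma(M)$, where $M$ is a $C^1$ manifold without boundary, not necessarily connected,  and $\gamma:M\to X$ is a $C^1$ map which sends no nonempty open set into a linear hyperplane.

**(S)** If $a,b\in X^*$ satisfy $a(\lambda)b(\lambda)\ge0$ for all $\lambda\in\Lambda$, then $a$ and $b$ are linearly dependent.

**Remark 2.1** (a) Condition (H) holds if $M$ is a connected analytic manifold and $\gamma$ is analytic with spanning image. Under (H), the set $\{\lambda\in\Lambda:a(\lambda)\ne0\}$ is open and dense in $\Lambda$ for each $a\ne0$.

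(b) Condition (S) means that $(a,b)(\Lambda)$ is dense in $\mathbb R^2$ whenever $a,b$ are independent. To see this, apply (S) to two independent combinations of $a$ and $b$. In particular, $\{a(\lambda):\lambda\in\Lambda,\ b(\lambda)=1\}$ is then dense in $\mathbb R$.

(c) Both conditions pass to the image of $\Lambda$ in a nonzero quotient of $X$.

**Example 2.1** The image of a multilinear map satisfies (H) and (S) in its span. Indeed, if two multilinear forms have a nonnegative product, their ratio is locally independent of each argument, so the forms are dependent. This covers decomposable tensors and decomposable $k$-vectors of any order.

**Example 2.2** Let $X$ be a complex space and let $\Lambda=\mathbb C\gamma(M)$, with $\gamma$ holomorphic on a connected complex manifold. Then (H) holds. Let $A\ne0$ and $B$ be complex linear forms with $\operatorname{Re}A\,\operatorname{Re}B\ge0$ on $\Lambda$. Looking at each complex line, we see that $(B/A)\circ\gamma$ is real where defined, hence locally constant. So (S) holds.

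**Example 2.3** In $\mathbb R^4$, let $\Lambda$ be generated by the curve
$$\gamma(\theta)=(\cos2\theta,\sin2\theta,\cos3\theta,\sin3\theta).$$
This cone satisfies (H) and contains no plane. To check (S), let $a\ne0$ and $ab\ge0$ on $\Lambda$. With $\zeta=e^{i\theta}$, write
$$a\circ\gamma=\operatorname{Re}\big(\zeta^2(\alpha+\beta\zeta)\big),\qquad b\circ\gamma=\operatorname{Re}\big(\zeta^2(\alpha'+\beta'\zeta)\big).$$
The function $a\circ\gamma$ is orthogonal to $1,\cos\theta,\sin\theta$, so it changes sign at least four times, and $b\circ\gamma$ vanishes at these points. So does the imaginary part of $(\alpha'+\beta'\zeta)\overline{(\alpha+\beta\zeta)}$. Being a trigonometric polynomial of degree at most one, it is zero. Thus $m=(\alpha'+\beta'\zeta)/(\alpha+\beta\zeta)$ is real on the circle and $b\circ\gamma=m\,(a\circ\gamma)$. A nonconstant Möbius map which is real on the circle is negative on an arc. Hence $m$ is constant.

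**Example 2.4** Let $d\geq 2$. Condition (S) fails for the Lorentz cone $\{t^2=|y|^2\}\subset\mathbb R\times\mathbb R^d$: take the forms $t\pm y_1$. It also fails for the cone of symmetric $d\times d$ matrices of rank at most one: take two diagonal entries.

We denote by $\mathrm{Aff}(\Lambda)$ the space of $\Lambda$-affine functions. In a basis taken from $\Lambda$, its elements are affine in each coordinate. So $\mathrm{Aff}(\Lambda)$ is a finite dimensional space of polynomials, stable under differentiation. We fix a norm on it.

We shall use two standard facts from real algebraic geometry [3]. An irreducible real polynomial divides every polynomial which vanishes on an $(n-1)$-dimensional part of its real zero set. An algebraic subset of $X$ of codimension at least two has a connected, dense complement.

**Proposition 2.1** *Assume (H) and (S). Let $P,R\in\mathrm{Aff}(\Lambda)$, with $P$ nonconstant.*

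*(a) $P$ is onto $\mathbb R$, has no local extremum and is irreducible. The set $\{dP\ne0\}$ is connected and dense.*

*(b) The sets $Y=\{P=0,\ dP\ne0\}$ and $\{P>0\}$ are nonempty and connected.*

*(c) If $R\ge0$ on $\{P>0\}$, then $R=mP+c$ for some constants $m\ge0$ and $c$. Consequently, two nonzero elements of $\mathrm{Aff}(\Lambda)$ with a nonnegative product are positive multiples of each other.*

**Proof.** (a) $P$ is affine and nonconstant on some $\Lambda$-line. So it is onto, and $Y\neq\emptyset$. It is harmonic in the coordinates given by a basis from $\Lambda$, so it has no local extremum.

Suppose $P=FG$ with $F,G$ nonconstant. Comparing degrees in the direction $\lambda\in\Lambda$ gives $D_\lambda F=0$ or $D_\lambda G=0$. Then two proper subspaces cover $\Lambda$, against (H).

If $\{dP=0\}$ contained a connected piece of hypersurface, $P$ would equal some $c$ on it. The irreducible polynomial $P-c$ would divide its own partial derivatives, which is impossible. Hence $\{dP=0\}$ has codimension at least two.

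(b) We use induction on the degree, degree one being clear. Let $\deg P\ge2$ and let $Y_0$ be a component of the manifold $Y$. As $P$ divides no nonzero affine function, $Y_0$ lies in no hyperplane. So there are $y,y'\in Y_0$ with $dP(y),dP(y')$ independent. By (S), some $R_0=D_\lambda P$ with $\lambda\in\Lambda$ has opposite signs at $y$ and $y'$.

By induction the sets $\{\pm R_0>0\}$ are connected. The map $x\mapsto x-(P(x)/R_0(x))\lambda$ sends them onto $Y\cap\{\pm R_0>0\}$. These two sets are therefore connected, and they lie in $Y_0$. Since $P$ does not divide $R_0$, no component of $Y$ lies in $\{R_0=0\}$. Thus $Y=Y_0$.

The sets $\{P>0,\ \pm R_0>0\}$ are homeomorphic to $(Y\cap\{\pm R_0>0\})\times(0,\infty)$, so they are connected. Their union is dense in $\{P>0\}$. A path in $Y$ from $y$ to $y'$, pushed slightly along the gradient of $P$, joins them within $\{P>0\}$.

(c) $P$ and $R$ cannot have slopes of opposite signs on a $\Lambda$-line. By (S), $dR=m\,dP$ on $\{dP\ne0\}$ for some function $m\ge0$. Near a point of this set, choose a basis $(\lambda_i)$ in $\Lambda$ with $D_{\lambda_i}P\ne0$. Then $m=D_{\lambda_i}R/D_{\lambda_i}P$ is constant in the direction $\lambda_i$, for each $i$. So $m$ is locally constant, and $R=mP+c$ on an open set, hence everywhere. If $PR\ge0$, then $R$ vanishes where $P$ changes sign, so $c=0$. The last assertion follows, the case of two constants being trivial. $\square$

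## 3 Two-valued quasiaffine functions

In this section we assume (H) and (S), and $\chi:X\to\{-1,1\}$ is $\Lambda$-quasiaffine. We say that $P\in\mathrm{Aff}(\Lambda)\setminus\{0\}$ *represents* $\chi$ if $\chi=\operatorname{sign}P$ on $\{P\ne0\}$. The whole section is devoted to the following result.

**Proposition 3.1** *Under (H) and (S), every $\Lambda$-quasiaffine function $\chi:X\to\{-1,1\}$ is represented by a $\Lambda$-affine function.*

Let $E^\pm$ be the interior of $\{\chi=\pm1\}$, and let $Z=X\setminus(E^+\cup E^-)$.

**Lemma 3.1** *The closed set $Z$ has measure zero. An open set which misses $E^-$ is contained in $E^+$, and vice versa. In particular, $Z$ lies in the closures of both $E^+$ and $E^-$.*

**Proof.** Consider boxes whose edges are parallel to a basis taken from $\Lambda$. If $\chi$ is constant on the vertices of a box, it is constant on the box. Divide a box into $m^n$ equal cells. Since $\chi$ changes value at most once on each grid line, only $O(m^{n-1})$ cells have vertices of both signs. The interiors of the other cells miss $Z$, so $Z$ is null.

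Let $O$ be open and miss $E^-$. Each point of $O$ is interior to a box with vertices in $O\setminus Z\subset E^+$, so it belongs to $E^+$. $\square$

For $x\in X$, let $K(x)$ be the set of $e\in X$ such that some ball around $x$ contains no pair $y\in E^+$, $y+te\in E^-$ with $t>0$. Given $e_1,\dots,e_k\in K(x)$, there is a ball $B$ around $x$ such that
$$y'-y\notin\mathbb R_+e_1+\dots+\mathbb R_+e_k\qquad\text{for all }y\in E^+\cap B,\ y'\in E^-\cap B.\tag{1}$$
Otherwise Carathéodory's theorem gives a short polygonal path from $y$ to $y'$ with edges in the directions $e_i$. After a small translation its vertices avoid $Z$, and one of its edges leads from $E^+$ to $E^-$, which is excluded.

Thus $K(x)$ is a convex cone. By (1) and Lemma 3.1, $K(z)\ne X$ for $z\in Z$. We call $a\in X^*\setminus\{0\}$ a *normal at $x$* if $\{a>0\}\subset K(x)$.

**Lemma 3.2** *(a) If $a\neq0$ and $K(x)$ contains a dense subset of $\Lambda\cap\{a>0\}$, then $a$ is a normal at $x$.*

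*(b) Let $a$ be a normal at $z\in Z$, and let $z_k=z+\varepsilon_k(e+o(1))$ with $\varepsilon_k\to0_+$. If $\pm a(e)>0$, then $z_k\in E^\pm$ for large $k$. In particular, $a(e)=0$ if all $z_k$ are in $Z$.*

*(c) Let $h$ be $C^1$ on an open set $\Omega$, with $dh(x)$ a normal at each $x\in\Omega$. Then, near any $z\in Z\cap\Omega$, the sets $E^\pm$ coincide with $\{\pm(h-h(z))>0\}$.*

*(d) If, in (c), $\Omega\ne\emptyset$ and both $\Omega$ and $h$ are invariant under translations along $\lambda$, then $\chi$ is constant on some $\lambda$-line in $\Omega$.*

**Proof.** (a) Let $D$ be the dense subset. If $b\in X^*$ is nonnegative on $D$, then $ab\ge0$ on $\Lambda$, so $b\in\mathbb R_+a$ by (S). Hence the convex cone generated by $D$ has closure $\{a\ge0\}$. It therefore contains $\{a>0\}$.

(b) Let $a(e)>0$. Choose a basis in $\{a>0\}$ whose open positive cone $C$ contains $e$. Since $z$ is a limit of points of $E^+$, (1) shows that the open set $(z+C)\cap B$ misses $E^-$. So it lies in $E^+$. Likewise $(z-C)\cap B\subset E^-$.

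(c) Use a $C^1$ chart around $z$, with convex image, in which $h$ is a coordinate. Suppose that its domain contains $y\in E^+$ and $y'\in E^-$ with $h(y)<h(y')$. In the chart, the segment from $y$ to $y'$ first leaves $E^+$ at a point of $Z$. By (b), the points just before it are in $E^-$, a contradiction. As $z$ is in both closures, $h\ge h(z)$ on $E^+$ and $h\le h(z)$ on $E^-$ near $z$. Lemma 3.1 concludes.

(d) By (c), the intersection of $Z$ with a $\lambda$-line of $\Omega$ is open and closed in that line. As $Z$ is null, one of these lines misses $Z$. $\square$

**Lemma 3.3** *Let $\chi$ and $P\in\mathrm{Aff}(\Lambda)$ be nonconstant. If $dP(x)$ is a normal at $x$ whenever $dP(x)\ne0$, then $P-c$ represents $\chi$ for some $c\in\mathbb R$.*

**Proof.** The connected dense set $\{dP\ne0\}$ meets $E^+$ and $E^-$, so it contains some $z\in Z$. Let $c=P(z)$ and $Y=\{P=c,\ dP\ne0\}$. By Lemma 3.2(c), $Z\cap Y$ is open and closed in the connected set $Y$. Hence $Y\subset Z$, and $\chi=\operatorname{sign}(P-c)$ near $Y$, off $Y$.

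A point with $dP\ne0$ lies on a $\Lambda$-line which crosses $Y$ transversally. By monotonicity, $\chi=\operatorname{sign}(P-c)$ on $\{P\ne c,\ dP\ne0\}$. Lemma 3.1 extends this to $\{P\ne c\}$. $\square$

We prove Proposition 3.1 by induction on $n$, the case $n=1$ being obvious. **In Lemmas 3.4–3.9 we suppose that $n\ge2$, that the proposition holds in dimension $n-1$, and that $\chi$ has no representation.** In particular $\chi$ is nonconstant and $Z\ne\emptyset$.

**Lemma 3.4** *For each $\lambda\in\Lambda\setminus\{0\}$ there is a unique $Q_\lambda\in\mathrm{Aff}(\Lambda)$ of norm one such that $D_\lambda Q_\lambda=0$ and*
$$\lim_{t\to\pm\infty}\chi(x+t\lambda)=\pm\operatorname{sign}Q_\lambda(x)\qquad\text{whenever }Q_\lambda(x)\ne0.\tag{2}$$
*One has $Q_{t\lambda}=(\operatorname{sign}t)Q_\lambda$ for $t\neq 0$, and the following assertions hold.*

*(a) If $Q_\lambda(x)>0$, then $\lambda\in K(x)$. If the $\lambda$-line through $x$ meets $E^-$ and later $E^+$, then $Q_\lambda(x)>0$.*

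*(b) The map $\lambda\mapsto Q_\lambda$ is continuous.*

*(c) For $\lambda,\mu\in\Lambda\setminus\{0\}$ there is a constant $\rho>0$ such that $D_\mu Q_\lambda=\rho\,D_\lambda Q_\mu$.*

**Proof.** The limits of $\chi(x+t\lambda)$ as $t\to+\infty$ and as $t\to-\infty$ are $\Lambda$-quasiaffine and invariant along $\lambda$. By induction, applied in $X/\mathbb R\lambda$, they are represented by functions $U$ and $V$ which are invariant along $\lambda$. By monotonicity,
$$\chi=1\ \text{ on }\{U>0,\ V>0\},\qquad\chi=-1\ \text{ on }\{U<0,\ V<0\}.\tag{3}$$
If $UV\ge0$ everywhere, then $U$ represents $\chi$ by Lemma 3.1. So $UV<0$ somewhere.

We claim that $U$ and $V$ are dependent. Suppose not. Changing $\lambda$ into $-\lambda$ if necessary, we may assume that $\{U>0>V\}\ne\emptyset$. Let $h=V/U$ and $\Omega=\{U>0>V,\ dh\ne0\}$. This open set is nonempty.

Let $x\in\Omega$ and $\omega\in\Lambda$ satisfy $D_\omega h(x)>0$. Along an $\omega$-line passing near $x$, the point $(U,V)$ moves on a straight line of $\mathbb R^2$. It turns counterclockwise around the origin, through a total angle $\pi$. Near $x$ it is in the fourth quadrant. So it either enters the first quadrant later, or was in the third one earlier. By (3) and monotonicity, $\chi$ cannot drop from $1$ to $-1$ on this line near $x$. Thus $\omega\in K(x)$, and $dh(x)$ is a normal at $x$ by Lemma 3.2(a). Lemma 3.2(d) gives a $\lambda$-line of $\Omega$ on which $\chi$ is constant. This contradicts $U>0>V$.

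So $V$ is a negative multiple of $U$, and $Q_\lambda=U/\|U\|$ satisfies (2). Uniqueness follows from Proposition 2.1(c), and gives the formula for $Q_{t\lambda}$.

(a) The first assertion is clear from (2). In the second, $\chi$ increases on all nearby $\lambda$-lines, so $Q_\lambda\ge0$ near $x$. A nonzero element of $\mathrm{Aff}(\Lambda)$ cannot have the local minimum $0$.

(b) Let $\lambda_k\to\lambda$ and $Q_{\lambda_k}\to Q$. For almost every $x$ with $Q_\lambda(x)>0$, the $\lambda$-line through $x$ meets $Z$ in a null set, so it meets $E^-$ and later $E^+$. The same holds for the $\lambda_k$-line through $x$ when $k$ is large, so $Q(x)\ge0$. Arguing likewise where $Q_\lambda<0$, we get $QQ_\lambda\ge0$. Hence $Q=Q_\lambda$.

(c) Suppose $D_\mu Q_\lambda(x)>0$ and $Q_\mu(x)\ne0$. Choose $s_1<s_2$ with $Q_\lambda(x+s_1\mu)<0<Q_\lambda(x+s_2\mu)$. By (2), the difference $\chi(x+t\lambda+s_2\mu)-\chi(x+t\lambda+s_1\mu)$ has the sign of $t$ for large $|t|$. Hence $t\,Q_\mu(x+t\lambda)\ge0$ for large $|t|$. The function $t\mapsto Q_\mu(x+t\lambda)$ is affine and not zero, so $D_\lambda Q_\mu(x)>0$.

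The same argument applies to $-\lambda$, and with $\lambda,\mu$ exchanged. So $D_\mu Q_\lambda$ and $D_\lambda Q_\mu$ are both zero, or both nonzero with a nonnegative product. Proposition 2.1(c) applies. $\square$

**Lemma 3.5** *Let $z\in Z$.*

*(a) If $a$ is a normal at $z$, $\omega\in\Lambda$ and $a(\omega)\ne0$, then $a(\omega)Q_\omega(z)>0$.*

*(b) If $Q_\omega(z)\ne0$ for a dense set of $\omega\in\Lambda$, there is a normal at $z$.*

*(c) Some $Q_\lambda$ is nonconstant.*

**Proof.** (a) This follows from Lemmas 3.2(b) and 3.4(a).

(b) The convex cone $K(z)\neq X$ lies in a half-space $\{a\ge0\}$. If $a(\omega)>0$, then $-\omega\notin K(z)$, so $Q_\omega(z)\ge0$. Hence $K(z)$ contains a dense subset of $\Lambda\cap\{a>0\}$, and Lemma 3.2(a) applies.

(c) If all $Q_\omega$ are constant, (b) gives a normal $a$ at $z$. By (a), $Q_\omega>0$ on $X$ when $a(\omega)>0$. So $a$ is a normal at every point, and Lemma 3.3 gives a representation of $\chi$. $\square$

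Let $Y_\lambda=\{Q_\lambda=0,\ dQ_\lambda\ne0\}$. This set is a union of $\lambda$-lines. We call *ruling* a $\lambda$-line contained in $Y_\lambda\cap Z$. By Lemma 3.4(a), no $\lambda$-line of $Y_\lambda$ meets both $E^+$ and $E^-$. The lines meeting $E^+$ and those meeting $E^-$ thus form two disjoint, relatively open subsets of $Y_\lambda$. Consequently,
$$\text{a connected subset of }Y_\lambda\text{ which meets }E^+\text{ and }E^-\text{ meets a ruling of direction }\lambda.\tag{4}$$

**Lemma 3.6** *There is a ruling.*

**Proof.** Let $Q_\lambda$ be nonconstant. As $Y_\lambda$ is connected, by (4) and symmetry it suffices to show that it meets $E^-$. Suppose it does not.

Let $\Omega=\{Q_\lambda>0,\ dQ_\lambda\ne0\}$. Take $x\in\Omega$ and $\omega\in\Lambda$ with $D_\omega Q_\lambda(x)<0$. Every $\omega$-line passing near $x$ reaches $Y_\lambda$ later. If it went from $E^+$ to $E^-$ near $x$, so would the nearby parallel lines, and all its later points would be in $E^-$. Hence $\omega\in K(x)$, and $-dQ_\lambda(x)$ is a normal at $x$. By Lemma 3.2(d), $\chi$ is constant on a $\lambda$-line of $\Omega$, against (2). $\square$

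Let
$$C_{\lambda\mu}=\{x:\ Q_\lambda(x)=Q_\mu(x)=0,\ D_\mu Q_\lambda(x)\ne0\}.$$
By Lemma 3.4(c), $C_{\lambda\mu}=C_{\mu\lambda}$. It is a submanifold of codimension two. A point $y$ with $D_\mu Q_\lambda(y)\ne0$ can be written $y=x+t\lambda+s\mu$, where
$$x\in C_{\lambda\mu},\qquad t=\frac{Q_\mu(y)}{D_\lambda Q_\mu(y)},\qquad s=\frac{Q_\lambda(y)}{D_\mu Q_\lambda(y)}.\tag{5}$$

**Lemma 3.7** *Let $z\in Z\cap C_{\lambda\mu}$. Then $z+\mathbb R\lambda$ and $z+\mathbb R\mu$ are rulings. Every neighborhood of $z$ in $C_{\lambda\mu}$ meets both $E^+$ and $E^-$.*

**Proof.** We may assume that $D_\mu Q_\lambda(z)>0$, and we only consider points $x\in C_{\lambda\mu}$ with $D_\mu Q_\lambda(x)>0$.

Put $\chi_x(t,s)=\chi(x+t\lambda+s\mu)$. By (2), $\chi_x$ is nondecreasing in $t$ when $s>0$ and nonincreasing in $t$ when $s<0$. The same holds with $t$ and $s$ exchanged. It follows that
$$\chi_x=1\text{ on }\{ts>0\}\quad\text{or}\quad\chi_x=-1\text{ on }\{ts<0\}.\tag{6}$$
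Indeed, suppose $\chi_x(t_1,s_1)=-1$ with $t_1s_1>0$, and $\chi_x(t_2,s_2)=1$ with $t_2s_2<0$. Using the symmetries $(t,s)\mapsto(-t,-s)$ and $(t,s)\mapsto(s,t)$, we may assume that $t_1,s_1,s_2>0>t_2$. For $s=\min(s_1,s_2)$ we obtain the contradiction
$$1=\chi_x(t_2,s_2)\le\chi_x(t_2,s)\le\chi_x(t_1,s)\le\chi_x(t_1,s_1)=-1.$$

Next we observe that
$$\text{if $\chi$ is constant near $x$ on one of the sets $\{\pm Q_\lambda Q_\mu>0\}$, it is constant near $x$.}\tag{7}$$
Indeed, $dQ_\lambda(x)$ and $dQ_\mu(x)$ are independent. So (S) gives $\omega\in\Lambda$ such that both points $x\pm\varepsilon\omega$ are in the set considered when $\varepsilon>0$ is small. The same is true of $y\pm\varepsilon\omega$ for $y$ close to $x$, and monotonicity gives (7).

Now suppose that $x+t\lambda+s\mu\in E^+$ for some $t,s$ with $ts\le0$. Then the second alternative of (6) fails at all points of $C_{\lambda\mu}$ near $x$. By (5), $\chi=1$ on $\{Q_\lambda Q_\mu>0\}$ near $x$, so $x\in E^+$ by (7). Likewise, $x+t\lambda+s\mu\in E^-$ with $ts\ge0$ implies $x\in E^-$. Taking $x=z$ and $ts=0$ gives the first assertion.

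By (7) and Lemma 3.1, $z$ is a limit of points of $E^+\cap\{Q_\lambda Q_\mu<0\}$, and also of points of $E^-\cap\{Q_\lambda Q_\mu>0\}$. The points $x$ associated with them by (5) tend to $z$ and lie in $E^+$ and $E^-$ respectively. $\square$

To a ruling $\ell=z+\mathbb R\lambda$ we attach the form $b=dQ_\lambda(z)$, which is constant along $\ell$, and the sets
$$N=\{\omega\in\Lambda:b(\omega)\ne0\},\qquad N_1=\{\omega\in\Lambda:b(\omega)=1\}.$$
For $\omega\in N$, let $R_\omega$ be the positive multiple of $Q_\omega$ such that $D_\lambda R_\omega=D_\omega Q_\lambda$. Define $t_\omega\in\mathbb R$ and $z_\omega\in\ell$ by
$$R_\omega(z+t\lambda)=(t-t_\omega)\,b(\omega),\qquad z_\omega=z+t_\omega\lambda.\tag{8}$$
Both $R_\omega$ and $t_\omega$ are continuous in $\omega\in N$. By Lemma 3.7, the line $\ell_\omega=z_\omega+\mathbb R\omega$ is a ruling.

The sets $\{\omega\in N:t_\omega=t\}$ are disjoint, so at most countably many have interior points in $\Lambda$. By Lemma 3.5(b), *all but countably many points of a ruling have a normal.*

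We say that $\ell$ is *twisted* if $\omega\mapsto t_\omega$ is not constant.

**Lemma 3.8** *There is a twisted ruling.*

**Proof.** Suppose not. Take a ruling of direction $\lambda$ and a direction $\mu\in N$, and let $z$ be the point $z_\mu\in Z\cap C_{\lambda\mu}$. By (H), choose $\omega\in\Lambda$ with $D_\omega Q_\lambda(z)\ne0$ and $D_\omega Q_\mu(z)\ne0$.

If $x\in Z\cap C_{\lambda\mu}$ is near $z$, then $x+\mathbb R\lambda$ is a ruling. It is not twisted, so $Q_\omega(x)=0$. In particular $Q_\omega(z)=0$.

The matrix of the derivatives at $z$ of $Q_\lambda,Q_\mu,Q_\omega$ in the directions $\lambda,\mu,\omega$ has zero diagonal. By Lemma 3.4(c), its determinant is the sum of two nonzero terms of the same sign. So $Q_\omega$ is a submersion on $C_{\lambda\mu}$ at $z$. It divides a small neighborhood of $z$ in $C_{\lambda\mu}$ into two connected halves $\{\pm Q_\omega>0\}$, which miss $Z$. By Lemma 3.7, one half lies in $E^+$ and the other in $E^-$.

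Take $x_0$ close to $z$ in the half contained in $E^+$. Move from $x_0$ along $\mu$ to $x_1\in C_{\mu\omega}$, then along $\omega$ to $x_2\in C_{\omega\lambda}$, then along $\lambda$ to $x_3\in C_{\lambda\mu}$. These points tend to $z$ as $x_0$ does. The first line lies in $Y_\mu$ and meets $E^+$. So $x_1\notin E^-$, and $x_1\notin Z$ by Lemma 3.7. Hence $x_1\in E^+$, and in the same way $x_2,x_3\in E^+$. On the other hand,
$$Q_\lambda(x_1)=-\frac{D_\mu Q_\lambda}{D_\mu Q_\omega}Q_\omega(x_0),\quad
Q_\mu(x_2)=-\frac{D_\omega Q_\mu}{D_\omega Q_\lambda}Q_\lambda(x_1),\quad
Q_\omega(x_3)=-\frac{D_\lambda Q_\omega}{D_\lambda Q_\mu}Q_\mu(x_2),$$
where the derivatives are taken at points close to $z$. By Lemma 3.4(c), the product of the three fractions is positive. So $Q_\omega(x_3)$ and $Q_\omega(x_0)$ have opposite signs, and $x_3\in E^-$. This is a contradiction. $\square$

Let $\ell$ be twisted. Choose $\omega,\omega'\in N_1$ with $t_\omega<t_{\omega'}$, and a point strictly between $z_\omega$ and $z_{\omega'}$ which has a normal. At this point $Q_\omega>0>Q_{\omega'}$. By Lemma 3.5(a), the normal is independent of $b$. Hence the next lemma applies to every twisted ruling, for a suitable choice of $z$.

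**Lemma 3.9** *Let $\ell=z+\mathbb R\lambda$ be a twisted ruling, and let $a$ be a normal at $z$ which is independent of $b$. For $\mu\in N_1$ put*
$$a'=a-a(\mu)b,\qquad b'=dR_\mu(z_\mu).$$
*For $\omega\in\Lambda$ with $b'(\omega)\ne0$, let $s_\omega$ be the zero of $s\mapsto Q_\omega(z_\mu+s\mu)$. Then $a',b'$ are independent, and for each $\mu$ in a dense subset of $N_1$ there is $\delta\ne0$ such that*
$$s_\omega=-\delta\,\frac{a'(\omega)}{b'(\omega)}\qquad\text{for all such }\omega.\tag{9}$$
*If $t_\omega=-a(\omega)/b(\omega)$ for all $\omega\in N$, then $\delta=1$.*

**Proof.** Since $\ell\subset Z$, we have $a(\lambda)=0$. Also $b(\lambda)=0$. Therefore
$$a'(\lambda)=a'(\mu)=b'(\mu)=0,\qquad b'(\lambda)=1.$$
As $a'\ne0$, the forms $a',b'$ are independent. Let $T$ be the dense set of those $s\ne0$ for which $z_\mu+s\mu$ has a normal, denoted by $\nu_s$. If $\omega\in\Lambda$ and $b'(\omega)=1$, then $D_\mu Q_\omega(z_\mu)>0$. So Lemma 3.5(a) gives, for such $\omega$ and $s\in T$,
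$$\nu_s(\omega)\ne0\ \Longrightarrow\ \nu_s(\omega)(s-s_\omega)>0.\tag{10}$$

*Step 1: $\nu_s$ is a combination of $a'$ and $b'$.* Let $e\in\ker a\cap\ker b\cap\ker b'$, and choose $e'\in\ker b$ with $a(e')=1$. Parametrize $Y_\lambda$ near $z$ by $\varphi(v)=z+v+o(|v|)$, $v\in\ker b$. For fixed $\eta>0$ and small $\varepsilon>0$, the arc
$$\{\varphi(\varepsilon(e+\sigma e')):|\sigma|\le\eta\}$$
joins $E^-$ to $E^+$, by Lemma 3.2(b). By (4) it meets a ruling parallel to $\ell$. Letting $\eta\to0$ and translating by $t_\mu\lambda$, we find rulings parallel to $\ell$ through points $z_\mu+\varepsilon_k(e+o(1))$, with $\varepsilon_k\to0_+$.

Since $b'(e)=0$, the value of $R_\mu$ at these points is $o(\varepsilon_k)$. So these rulings meet $C_{\lambda\mu}$ at points $x_k=z_\mu+\varepsilon_k(e+o(1))$. By Lemma 3.7, $x_k+s\mu\in Z$, and Lemma 3.2(b) gives $\nu_s(e)=0$. Also $\nu_s(\mu)=0$, because $\ell_\mu\subset Z$. The vector $\mu$ and the vectors $e$ span $\ker a'\cap\ker b'$, which proves the claim.

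*Step 2: moving the ruling $\ell_\mu$.* The map $\gamma/(b\circ\gamma)$ sends the open set $\{b\circ\gamma\ne0\}$ of $M$ onto $N_1$. By (H), its composition with $a$ is constant on no nonempty open set, so it has a nonzero derivative on a dense set. Hence, for $\mu$ in a dense subset of $N_1$, there is a $C^1$ curve $\mu(\tau)$ in $N_1$ with
$$\mu(0)=\mu,\qquad w:=\mu'(0),\qquad a(w)=-1,\qquad b(w)=0.$$
Put $\Delta(\tau)=t_{\mu(\tau)}-t_\mu$, which tends to $0$ with $\tau$. As $\ell_{\mu(\tau)}$ is a ruling,
$$(z_\mu+s\mu)+\Delta(\tau)\lambda+s(\mu(\tau)-\mu)\in Z.\tag{11}$$

Suppose that $\Delta(\tau)/\tau$ is unbounded as $\tau\to0_+$. Then (11) and Lemma 3.2(b) give $\nu_s(\lambda)=0$. By Step 1, $\nu_s$ is a multiple of $a'$ for every $s\in T$. By (S), choose $\omega,\omega'\in\Lambda$ with $b'(\omega)=b'(\omega')=1$ and $a'(\omega)<0<a'(\omega')$. Any $s\in T$ larger than $s_\omega$ and $s_{\omega'}$ contradicts (10).

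So $\Delta(\tau)/\tau$ has a finite cluster value $\delta$ as $\tau\to0_+$, and (11) gives
$$\nu_s(\delta\lambda+sw)=0\qquad(s\in T).\tag{12}$$
If $t_\omega=-a(\omega)$ on $N_1$, then $\delta=-a(w)=1$.

*Step 3: conclusion.* Let $c=b'(w)$, and note that $a'(w)=-1$. By Step 1 and (12), $\nu_s$ is a nonzero multiple of $(\delta+cs)a'+sb'$. Taking $\omega=\lambda$ in (10), with $s_\lambda=0$, shows that the factor is positive.

Let $\omega\in\Lambda$ satisfy $b'(\omega)=1$. By (10) and the density of $T$,
$$\big(\delta a'(\omega)+s(1+c\,a'(\omega))\big)(s-s_\omega)\ge0\qquad\text{for all }s\in\mathbb R.$$
Hence $1+c\,a'(\omega)\ge0$. By (S) the values $a'(\omega)$ are dense in $\mathbb R$, so $c=0$. The inequality now forces $s_\omega=-\delta a'(\omega)$, which is (9) by homogeneity.

If $\delta$ were $0$, then $Q_\omega(z_\mu)$ would vanish for a dense set of $\omega$, hence for all $\omega$. The ruling $\ell$ would not be twisted. $\square$

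**Proof of Proposition 3.1.** We keep the assumption that $\chi$ has no representation. By Lemmas 3.8 and 3.9, after replacing $\ell$ by a suitable $\ell_\mu$, we have a ruling $\ell=z+\mathbb R\lambda$ and a form $a$, independent of $b$, such that $t_\omega=-a(\omega)/b(\omega)$ on $N$. This ruling is twisted. By (8),
$$R_\omega(z+t\lambda)=a(\omega)+t\,b(\omega)\qquad(\omega\in N).\tag{13}$$
By Lemmas 3.4(a) and 3.2(a), $a$ is a normal at $z$. So Lemma 3.9 applies again, now with $\delta=1$.

Let $\mu$ be in the dense subset of $N_1$ given by that lemma. Let $\omega\in N$ satisfy $a'(\omega)b'(\omega)\ne0$. By (13), $R_\omega(z_\mu)=a'(\omega)$, so that
$$s_\omega=-\frac{a'(\omega)}{D_\mu R_\omega(z_\mu)}.$$
Comparing with (9), we get $D_\mu R_\omega(z_\mu)=b'(\omega)=D_\omega R_\mu(z_\mu)\ne0$. By Lemma 3.4(c), the two polynomials are proportional. Thus
$$D_\mu R_\omega=D_\omega R_\mu\quad\text{on }X.\tag{14}$$
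By density and continuity, (14) holds for every $\omega\in N$.

Choose a basis $\mu_1,\dots,\mu_n$ of $X$ among these $\mu$. By (14), there is a polynomial $P$ with $D_{\mu_i}P=R_{\mu_i}$ for all $i$. By (13), $dP(z)=a$. For $\omega\in N$, the polynomial $D_\omega P-R_\omega$ has zero derivative along each $\mu_i$, by (14), and it vanishes at $z$, by (13). Hence
$$D_\omega P=R_\omega\qquad(\omega\in N).$$
It follows that $D_\omega^2P=0$ for $\omega\in N$, and by density for $\omega\in\Lambda$. So $P$ is a nonconstant $\Lambda$-affine function.

If $\omega\in N$ and $D_\omega P(x)>0$, then $Q_\omega(x)>0$ and $\omega\in K(x)$. By Lemma 3.2(a), $dP(x)$ is a normal at $x$ whenever it is not zero. Lemma 3.3 gives a representation of $\chi$. This contradiction completes the induction. $\square$

## 4 Characterizations of generalized affine functions

We can now state and prove the main theorem.

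**Theorem 4.1** *Let $\Lambda$ be a cone in a finite dimensional space $X$ which satisfies (H). The following assertions are equivalent.*

*(a) $\Lambda$ satisfies (S), that is, its image under every linear map of $X$ onto $\mathbb R^2$ is dense.*

*(b) For every $\Lambda$-quasiaffine $f:X\to\mathbb R$ there is a nonconstant $P\in\mathrm{Aff}(\Lambda)$ such that*
$$P(x)<P(y)\ \Longrightarrow\ f(x)\le f(y).$$

*(c) Every lower semicontinuous $\Lambda$-quasiaffine $f:X\to\mathbb R$ is of the form $g\circ P$, with $P\in\mathrm{Aff}(\Lambda)$ and $g:\mathbb R\to\mathbb R$ nondecreasing and lower semicontinuous.*

*(d) Every real analytic $\Lambda$-pseudoaffine function on $X$ is a function of one polynomial.*

*When $f$ is nonconstant, the polynomial in (c) is unique up to a positive factor and an additive constant.*

**Proof.** (a)$\Rightarrow$(b) We may assume that $f$ is nonconstant. Let $r$ be such that $\{f>r\}$ is neither empty nor $X$. By Proposition 3.1 there is a nonconstant $P_r\in\mathrm{Aff}(\Lambda)$ with
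$$\{P_r>0\}\subset\{f>r\}\subset\{P_r\ge0\}.$$
If $r\le r'$ are two such numbers, then $P_r\ge0$ on $\{P_{r'}>0\}$. By Proposition 2.1(c), we may take $P_r=P-c_r$ for a single $P$.

Suppose that $P(x)<P(y)$ and $f(x)>f(y)=:r$. Then $P(x)\ge c_r$, so $P(y)>c_r$ and $f(y)>r$, a contradiction.

(b)$\Rightarrow$(c) Let $P(x)\le P(y)$. Being harmonic in suitable coordinates, $P$ has no local minimum. So $x$ is the limit of points $x_k$ with $P(x_k)<P(y)$, and
$$f(x)\le\liminf_k f(x_k)\le f(y).$$
Hence $f=g\circ P$ with $g$ nondecreasing. Restricting $f$ to a $\Lambda$-line on which $P$ is not constant shows that $g$ is defined on $\mathbb R$ and lower semicontinuous.

(c)$\Rightarrow$(d) A $\Lambda$-pseudoaffine function is continuous and $\Lambda$-quasiaffine.

(d)$\Rightarrow$(a) Suppose that $a,b$ are independent and $ab\ge0$ on $\Lambda$. Let $f=e^a+e^b$. For $\lambda\in\Lambda$, both $f(x+\lambda)-f(x)$ and $D_\lambda f(x)$ have the sign of $a(\lambda)+b(\lambda)$. So $f$ is $\Lambda$-pseudoaffine.

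Suppose that $f$ is a function of a polynomial $P$. Restrict both to a plane on which $u=a$ and $v=b$ are coordinates. As $f$ is constant on the level curves of $P$, we have $P_ue^v=P_ve^u$. Since $e^{u-v}$ is not a rational function, $P_u=P_v=0$. Then $f$ is constant on the plane, which is false.

Finally, let $f=g\circ P=\tilde g\circ\tilde P$ be nonconstant, as in (c). Considering a nontrivial set $\{f>r\}$, we find constants $c,\tilde c$ such that $\tilde P\ge\tilde c$ on $\{P>c\}$. Proposition 2.1(c) gives the uniqueness. $\square$

For $\Lambda=X$, assertion (c) is the structure theorem quoted in the introduction. The next result extends the descriptions in [8, Theorem 3.1(d), Proposition 3.9], for lower semicontinuous functions on a finite dimensional space. No composition rule for $\partial$ is assumed.

**Theorem 4.2** *Let $\Lambda$ satisfy (H) and (S). Let $f:X\to\mathbb R$ be lower semicontinuous and nonconstant, and let $\partial f$ be a generalized differential. Then $f$ is $\partial f$-colinfine along $\Lambda$ if, and only if, $f=g\circ P$, where $P\in\mathrm{Aff}(\Lambda)$, $g$ is strictly increasing and*
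$$\partial f(x)\subset\{r\,dP(x):r>0\}\qquad\text{for all }x\in X.$$

**Proof.** If $f=g\circ P$ with $P\in\mathrm{Aff}(\Lambda)$ and $g$ strictly increasing, then $f(x+\lambda)-f(x)$ has the sign of $D_\lambda P(x)$ for all $\lambda\in\Lambda$. This proves the sufficiency.

Conversely, Theorem 4.1 gives $f=g\circ P$. On a $\Lambda$-line where $P$ is not constant, $P$ takes all real values. So $f$ is nonconstant on this line, hence strictly monotone. Thus $g$ is strictly increasing. For $x^*\in\partial f(x)$, the forms $x^*$ and $dP(x)$ then have the same sign at each point of $\Lambda$. By (S), and since $\Lambda$ spans $X$, they are positive multiples of each other. $\square$

The positive conclusions survive when directions are added, even if (H) is lost.

**Proposition 4.1** *Assertions (b) and (c) of Theorem 4.1 hold for every cone $\Lambda'$ which contains a cone $\Lambda$ satisfying (H) and (S).*

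**Proof.** In view of the proof of Theorem 4.1, it suffices to show that if $P\in\mathrm{Aff}(\Lambda)$ represents a $\Lambda'$-quasiaffine function $\chi$, then $P$ is $\Lambda'$-affine. We use induction on the degree of $P$, the case of degree at most one being clear.

Let $\omega\in\Lambda'$ and $\mu\in\Lambda$. If $D_\mu P\ne0$, it represents $\lim_{t\to+\infty}\chi(\cdot+t\mu)$, which is $\Lambda'$-quasiaffine. So $D_\omega^2D_\mu P=0$ in all cases. As $\Lambda$ spans $X$, $D_\omega^2P$ is constant. If this constant were positive, $\chi$ would take the values $1,-1,1$ in this order on the $\omega$-line through a point where $P<0$. A negative constant is excluded in the same way. $\square$

**Example 4.1** Let $\Lambda$ be the cone of Example 2.3 and let $q(x)=x_1^2+x_2^2-x_3^2-x_4^2$. On the curve $\gamma$, the ten quadratic monomials span the nine dimensional space of trigonometric polynomials with frequencies $0,1,4,5,6$. So the quadratic forms vanishing on $\Lambda$ are the multiples of $q$.

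A $\Lambda$-affine function therefore has Hessian $c(x)\,d^2q$, and the symmetry of its third derivatives forces $c$ to be constant. By Theorem 4.1, the lower semicontinuous functions on $\mathbb R^4$ which are monotone on every line of direction $\gamma(\theta)$, $\theta\in\mathbb R$, are exactly the functions
$$x\mapsto g\big(c\,q(x)+a(x)\big),$$
with $c\in\mathbb R$, $a\in X^*$ and $g$ nondecreasing and lower semicontinuous.

## 5 Characterizations of solution sets and of stable constraints

Let $C\subset X$ and let $S$ be the set of minimizers of $f$ on $C$. Theorem 4.2 reduces this problem to one with a polynomial objective (compare [8, Proposition 4.1]).

**Proposition 5.1** *Let $\Lambda$ satisfy (H) and (S). Let $f:X\to\mathbb R$ be lower semicontinuous, nonconstant and $\partial f$-colinfine along $\Lambda$, and let $P$ be as in Theorem 4.2. Then $S$ is the set of minimizers of $P$ on $C$. If $\bar x\in S$ and $\bar x^*\in\partial f(\bar x)$, then*
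$$S=\{x\in C:P(x)=P(\bar x)\},$$
*and a point $x\in C\cap(\bar x+\Lambda)$ belongs to $S$ if, and only if, $\bar x^*(x-\bar x)=0$.*

**Proof.** The function $g$ is strictly increasing, $\bar x^*$ is a positive multiple of $dP(\bar x)$, and $P(x)-P(\bar x)=dP(\bar x)(x-\bar x)$ when $x-\bar x\in\Lambda$. $\square$

We end with the setting of compensated compactness. Let $\mathcal A$ be a homogeneous linear differential operator with constant coefficients, acting on maps $v:\mathbb R^d\to X$, where $d\ge2$. Suppose that its symbol $A(\xi)$ has constant rank for $\xi\ne0$, and that its wave cone
$$\Lambda=\bigcup_{\xi\ne0}\ker A(\xi)$$
spans $X$. We call a closed set $F\subset X$ *stable* if every weak\* limit in $L^\infty$ of a sequence of $F$-valued solutions of $\mathcal Av=0$ is $F$-valued almost everywhere.

**Proposition 5.2** *Such a wave cone satisfies (H), so Theorem 4.1 applies to it. Suppose that it also satisfies (S). Let $f:X\to\mathbb R$ be continuous, with $\{f\le r\}$ and $\{f\ge r\}$ stable for all $r$. Then $f=g\circ P$, with $P$ a $\Lambda$-affine polynomial and $g$ continuous and nondecreasing.*

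**Proof.** The set $M=\{(\xi,\lambda):|\xi|=1,\ A(\xi)\lambda=0\}$ is an analytic vector bundle over a connected sphere. So (H) holds with $\gamma(\xi,\lambda)=\lambda$, by Remark 2.1(a).

We now use the classical plane wave argument [12]. Let $(\xi,\lambda)\in M$ and $x\in X$. Let $\varphi$ be periodic with values in $\{0,1\}$ and mean $t\in(0,1)$. The maps $v_k(y)=x+\varphi(k\,\xi\cdot y)\lambda$ solve $\mathcal Av_k=0$ and converge weakly\* to $x+t\lambda$. By stability, $f(x+t\lambda)$ lies between $f(x)$ and $f(x+\lambda)$. So $f$ is $\Lambda$-quasiaffine, and Theorem 4.1 gives $f=g\circ P$. Restriction to a $\Lambda$-line on which $P$ is not constant shows that $g$ is continuous. $\square$

## References

[1] BARRON, E. N., JENSEN, R. R., and WANG, C. Y., *Lower semicontinuity of $L^\infty$ functionals*, Annales de l'Institut Henri Poincaré, Analyse Non Linéaire, Vol. 18, pp. 495-517, 2001.

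[2] BIANCHI, M., HADJISAVVAS, N., and SCHAIBLE, S., *On pseudomonotone maps T for which −T is also pseudomonotone*, Journal of Convex Analysis, Vol. 10, No. 1, pp. 149-168, 2003.

[3] BOCHNAK, J., COSTE, M., and ROY, M.-F., *Real algebraic geometry*, Springer, Berlin, 1998.

[4] CHEEGER, J., and KLEINER, B., *Metric differentiation, monotonicity and maps to $L^1$*, Inventiones Mathematicae, Vol. 182, pp. 335-370, 2010.

[5] CHEW, K. L., and CHOO, E. U., *Pseudolinearity and efficiency*, Mathematical Programming, Vol. 28, pp. 226-239, 1984.

[6] GUERRA, A., and RAIŢĂ, B., *Quasiconvexity, null Lagrangians, and Hardy space integrability under constant rank constraints*, arXiv:1909.03923, 2019.

[7] KOMLÓSI, S., *First and second order characterizations of pseudolinear functions*, European Journal of Operational Research, Vol. 67, pp. 278-286, 1993.

[8] LINH, N. T. H., and PENOT, J.-P., *Generalized affine functions and generalized differentials*, preprint hal-00423370, 2006.

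[9] MARTÍNEZ-LEGAZ, J. E., *Quasiconvex duality theory by generalized conjugation methods*, Optimization, Vol. 19, pp. 603-652, 1988.

[10] MORBIDELLI, D., and RIGOT, S., *Precisely monotone sets in step-2 rank-3 Carnot algebras*, arXiv:2106.13490, 2021.

[11] MURAT, F., *Compacité par compensation: condition nécessaire et suffisante de continuité faible sous une hypothèse de rang constant*, Annali della Scuola Normale Superiore di Pisa, Series 4, Vol. 8, pp. 69-102, 1981.

[12] TARTAR, L., *Compensated compactness and applications to partial differential equations*, In: Nonlinear analysis and mechanics: Heriot-Watt Symposium, Vol. IV, Pitman, pp. 136-212, 1979.
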